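# THE VALUE OF CURVATURE INFORMATION IN MINIMIZING MONOTONE CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper asks how much Hessians of the Lagrangian can speed up the minimization of $F(x)=f(x)+h(c(x))$. Here $f$ and the $m$ components of $c$ are convex, the Hessians of the Lagrangian are bounded and Lipschitz, and $h$ is any nondecreasing Lipschitz convex function. The answer involves a single sequence $\kappa_h(N)\in[1,N]$, which measures how $h$ grows under componentwise maxima. For $N\le T$, a method using $N$ Hessians and $O(T\log 2T)$ evaluations of first derivatives attains an error $O(\kappa_h(N)\log(8mN)/(NT^2))$. No nondegeneracy, strict complementarity or second order condition is needed. The same bound holds for the corresponding functions of the eigenvalues of a matrix convex $c$.

For deterministic methods in high dimension the bound is optimal up to logarithmic factors. This holds for every $h$ on $\mathbb R^m$ as above, once each argument may be a maximum of polynomially many components. For sufficiently large $m$ it also holds, without that modification, for $l_p$ penalties with $p>1$ and for sums of largest components or eigenvalues.

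*Key words:* Composite Functions, Nonsmooth Optimization, Hessian of the Lagrangian, Evaluation Complexity, Lower Bounds, Eigenvalue Optimization.

## 1. Introduction

Most algorithms for minimizing

$$F(x)=f(x)+h(c(x)),\tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ smooth and $h$ convex, work with the model

$$f(x)+\delta^T\nabla f(x)+\tfrac12\delta^TB\delta+h(c(x)+A(x)^T\delta),\tag{1.2}$$

where $A=[\nabla c_1\cdots\nabla c_m]$ (see Fletcher [6]). The curvature of all $m+1$ functions has to pass through the one matrix $B$. This matrix is normally built from the Hessian of the Lagrangian,

$$W(x,\lambda)=\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x).\tag{1.3}$$

Womersley [15] identified what this information is worth near a well behaved solution. At a strongly unique minimizer it is not needed. For polyhedral $h$, under nondegeneracy, strict complementarity and second order sufficiency, it gives a second order rate. The latter analysis relies on the multipliers settling down, so that one matrix (1.3) describes the problem. Far from a solution, or near a degenerate one, the multipliers can keep moving, and a Hessian formed with the wrong multipliers may be useless.

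This paper studies the same question globally, for convex problems with an arbitrary nondecreasing Lipschitz $h$. For $u\ge0$ let $|u|_h=\lim_{t\to\infty}h(tu)/t$. Let $\vee$ denote the componentwise maximum, and put

$$\kappa_h(N)=\max\{\,|u^1\vee\cdots\vee u^N|_h:\ u^j\ge0,\ |u^j|_h\le1\,\}.\tag{1.4}$$

Let $L$ bound the matrices (1.3) and let $R$ bound the distance to a solution. With $T$ evaluations of first derivatives alone, the optimal error is of order $LR^2/T^2$ (see [5] and [14, Chapter 2]). Theorem 5.1 shows that $N\le T$ Hessians reduce this to

$$\frac{\kappa_h(N)}{N}\cdot\frac{LR^2}{T^2},\tag{1.5}$$

apart from logarithmic factors and a term due to the variation of $W$ with $x$. Theorems 6.1 and 6.2 give lower bounds of order (1.5) for deterministic methods, even when $f$ and $c$ are quadratic. They require many variables and many components. For a general $h$ the extra components are supplied by replacing each argument with a maximum, which leaves $\kappa_h$ unchanged.

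Some examples with $m\ge N$ follow. Logarithms are omitted in the last column.

| $h(c)$ | $\kappa_h(N)$ | error when $N=T$ |
|---|---|---|
| largest component or eigenvalue | $1$ | $T^{-3}$ |
| sum of the $r$ largest components or eigenvalues | $\min\{N,r\}$ | $\min\{T^{-2},rT^{-3}\}$ |
| $l_p$ or Schatten $p$-norm of $c_+$, $p>1$ | $N^{1/p}$ | $T^{-3+1/p}$ |
| sum of at least $N$ maxima over disjoint groups | $N$ | $T^{-2}$ |

The closest earlier work on this class is that of Doikov and Nesterov [5]. They obtain a rate $O(k^{-3})$ by placing the Hessian of every component inside $h$. One evaluation of that kind determines a quadratic problem completely, so the present question does not arise there. For a single smooth function, second order complexity was settled by Monteiro and Svaiter [11], Arjevani, Shamir and Shiff [2] and Kovalev and Gasnikov [8], and infrequent Hessians are studied in [16]. Arjevani and Shamir [1] show, under assumptions on the algorithm, that Hessians of individual terms give little help for finite sums. None of these results relates the value of (1.3) to the outer function.

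Several tools are borrowed.

- The outer iteration is that of [11], with step sizes fixed in advance and inner work counted on average as in [8].
- The smoothing and the inner acceleration are Nesterov's [13, 14].
- Multiplicative stability of weights on the simplex is exploited by Carmon et al. [4]. Karmarkar, O'Carroll and Sidford [7] combine it with a bound on the total movement of the weights.
- The numbers (1.4) are upper estimate constants of the kind used for Banach lattices. Section 3 is modelled on the renorming of such lattices [10, Vol. II, Section 1.f].
- The lower bounds use a quadratic chain and a resisting oracle [12, 14].

The main new ingredients are Proposition 3.1, which charges changes in $W$ to a convex function of size about $\kappa_h(N)$, and the matching construction of Section 6.

## 2. Preliminaries

Let $h:\mathbb R^m\to\mathbb R$ be convex, Lipschitz, nondecreasing in each argument and not constant. Let $h^*$ be its conjugate and $\Lambda$ the closure of $\operatorname{dom}h^*$. Then $\Lambda$ is a compact convex subset of $\mathbb R^m_+$, and

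$$F(x)=\max_{\lambda\in\Lambda}\ell(x,\lambda),\qquad \ell(x,\lambda)=f(x)+\lambda^Tc(x)-h^*(\lambda).\tag{2.1}$$

For $u\ge0$ one has $|u|_h=\max_{\lambda\in\Lambda}\lambda^Tu$ and

$$h(c)\le h(c+u)\le h(c)+|u|_h.\tag{2.2}$$

Put $U=\{u\ge0:|u|_h\le1\}$. Arguments on which $h$ does not depend can be deleted, and the others rescaled so that $\max_{\lambda\in\Lambda}\lambda_i=1$. This changes neither $F$ nor $\kappa_h$, and it gives $\Lambda,U\subset[0,1]^m$.

Clearly $\kappa_h$ is nondecreasing and $1\le\kappa_h(N)\le N$. Splitting $k$ vectors into groups of at most $N$ gives

$$\kappa_h(k)\le(1+k/N)\,\kappa_h(N).\tag{2.3}$$

The setting just described is the *vector case*. In the *matrix case*, $c(x)$ and $\lambda$ are symmetric $m\times m$ matrices and $h(c)=g(\operatorname{eig}c)$. Here $g$ is a permutation invariant function with the properties required above. The product $\lambda^Tc$ means $\operatorname{tr}(\lambda c)$, inequalities refer to the semidefinite order, and $\kappa_h$ means $\kappa_g$. The following facts are standard (see [9] and [3, Chapters II and III]). Part (iii) follows from Lidskii's theorem.

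**Proposition 2.1.** *Let $g:\mathbb R^m\to\mathbb R$ be convex and permutation invariant, and let $X,Y$ be symmetric. Arrows indicate the order in which eigenvalues are listed.*

(i) *The function $g\circ\operatorname{eig}$ is convex, with conjugate $g^*\circ\operatorname{eig}$. It is nondecreasing if $g$ is.*

(ii) $\operatorname{tr}(XY)\le(\operatorname{eig}^\uparrow X)^T\operatorname{eig}^\uparrow Y$.

(iii) $g(\operatorname{eig}(X+Y))\ge g(\operatorname{eig}^\downarrow X+\operatorname{eig}^\uparrow Y)$.

Thus in the matrix case (2.1) still holds. The sets $\Lambda$ and $U$ consist of the matrices whose eigenvalues lie in the corresponding sets for $g$.

**Assumptions A**

(i) $f$ and $c$ are twice continuously differentiable, $f$ is convex, and $c''(x)[e,e]\ge0$ for all $x$ and $e$.

(ii) For every $\lambda\in\Lambda$ and all $x,y$,
$$W(x,\lambda)\preceq LI,\qquad \|W(x,\lambda)-W(y,\lambda)\|\le M\|x-y\|.$$

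(iii) $F$ has a minimizer $x^*$ with $\|x^*-x^{(0)}\|\le R$. Its value is denoted by $F^*$.

Here $L,R>0$, $M\ge0$, and $\|\cdot\|$ is the Euclidean or spectral norm. By (i), $W(x,\lambda)\succeq0$ for $\lambda\in\Lambda$. A quotient with denominator $M=0$ is read as $+\infty$.

A *first order evaluation* returns $f$, $\nabla f$, $c$ and $A$ at one point. A *Hessian evaluation* returns $W(x,\lambda)$ for one pair $(x,\lambda)$. A method knows $h$, $L$, $M$ and $R$. Only evaluations are counted, and convex subproblems formed from known data are assumed to be solved exactly.

## 3. Basic estimates

Fix $N\ge1$ and write

$$\kappa=\kappa_h(N),\qquad \Gamma=21\kappa\log(8mN),\qquad \gamma=\Gamma/N.\tag{3.1}$$

For a convex function $\omega$ on $\Lambda$ let

$$J(\lambda,\mu)=\omega(\lambda)+\omega(\mu)-2\omega\big(\tfrac12(\lambda+\mu)\big)\ge0.$$

If $\psi$ is concave and $\lambda$ maximizes $\psi-\omega$ on $\Lambda$, then comparison with the midpoint gives

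$$(\psi-\omega)(\mu)\le(\psi-\omega)(\lambda)-J(\lambda,\mu)\qquad\forall\mu\in\Lambda.\tag{3.2}$$

The aim is to find a small $\omega$ for which $J(\lambda,\mu)$ controls the change from $W(x,\lambda)$ to $W(x,\mu)$. The first lemma gives a function that responds to every sizeable nonnegative increment. The second turns a change of multipliers into such an increment.

**Lemma 3.1.** *There is a finite, convex, nondecreasing function $\sigma\ge0$ such that $\sigma\le\kappa$ on $\Lambda$ and*

$$\sigma(a+d)\ge\sigma(a)+u^Td-\kappa/N\qquad\forall a,d\ge0,\ u\in U.\tag{3.3}$$

**Proof.** In the vector case define

$$\sigma(a)=\sup\{a^T(u^1\vee\cdots\vee u^k)-k\kappa/N:\ k\ge0,\ u^j\in U\},$$

where the empty maximum is the zero vector. This function is finite, convex, nondecreasing and nonnegative. By (2.3) it is at most $\kappa$ on $\Lambda$. If $v=u^1\vee\cdots\vee u^k$, then
$$(a+d)^T(v\vee u)\ge a^Tv+d^Tu.$$
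Appending $u$ to the list therefore proves (3.3).

In the matrix case let $\sigma_g$ be this function for $g$. It is permutation invariant, so $\sigma=\sigma_g\circ\operatorname{eig}$ is convex and nondecreasing. Proposition 2.1(iii) and the vector case give

$$\sigma(a+d)\ge\sigma_g(\operatorname{eig}^\downarrow a+\operatorname{eig}^\uparrow d)\ge\sigma(a)+(\operatorname{eig}^\uparrow u)^T\operatorname{eig}^\uparrow d-\kappa/N.$$

Proposition 2.1(ii) completes the proof. □

**Lemma 3.2.** *Let $P,Q$ be positive semidefinite and $0<\varepsilon\le\frac12$. Put $Z=\frac12(P+Q)$ and $E=P^{1+\varepsilon}+Q^{1+\varepsilon}-2Z^{1+\varepsilon}$. Then $E\succeq0$ and*

$$Q-2P\preceq(10/\varepsilon)E+e^{-1/\varepsilon}I.\tag{3.4}$$

**Proof.** Let $H=\frac12(Q-P)$, so that $-Z\preceq H\preceq Z$. For $s>0$ let $Y=(Z+sI)^{-1}$. The matrix $V=Y^{1/2}HY^{1/2}$ has norm less than one, and $(I+V)^{-1}+(I-V)^{-1}-2I\succeq2V^2$. Hence

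$$(P+sI)^{-1}+(Q+sI)^{-1}-2Y\succeq2YHYHY.$$

For $z\ge0$,

$$z^{1+\varepsilon}=\frac{\sin\pi\varepsilon}{\pi}\int_0^\infty s^{\varepsilon-1}\Big(z-s+\frac{s^2}{z+s}\Big)ds.$$

Put $s_0=e^{-1/\varepsilon}$. Since $\sin\pi\varepsilon\ge2\varepsilon$, it follows that

$$E\succeq\frac{4\varepsilon}{\pi e}\int_{s_0}^\infty s\,YHYHY\,ds\succeq0.\tag{3.5}$$

Now $sY\to I$ as $s\to\infty$, and the derivative of $sY$ is $ZY^2$. Also $s^2YHY\preceq s^2YZY\preceq(s/4)I$. For a unit vector $v$, integrating the derivative of $s^2v^TYHYv$ gives

$$\begin{aligned}v^THv&\le\frac{s_0}4+\int_{s_0}^\infty2s\,(ZY^{3/2}v)^T(Y^{1/2}HYv)\,ds\\&\le\frac{s_0}4+\frac23\int_0^\infty s\,v^TZ^2Y^3v\,ds+\frac32\int_{s_0}^\infty s\,v^TYHYHYv\,ds.\end{aligned}$$

The first integral on the last line equals $\frac12v^TZv$. As $Q-2P=3H-Z$ and $9\pi e/8<10$, (3.4) follows from (3.5). □

**Proposition 3.1.** *There is a continuous convex function $\omega:\Lambda\to[0,\Gamma]$, depending only on $h$ and $N$, such that under Assumptions A*

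$$W(x,\mu)\preceq2W(x,\lambda)+L\big(\gamma+J(\lambda,\mu)\big)I\qquad\forall x,\ \forall\lambda,\mu\in\Lambda.\tag{3.6}$$

**Proof.** Take $\varepsilon=1/\log(8mN)$ and

$$\omega(\lambda)=(10/\varepsilon)\,\sigma(\lambda^{1+\varepsilon}).$$

In the vector case the power is taken componentwise, and Lemma 3.2 is applied to each component. The power is a convex map by Lemma 3.2, and $\sigma$ is convex and nondecreasing, so $\omega$ is convex. Since $\lambda^{1+\varepsilon}\le\lambda$, one has $0\le\omega\le10\kappa/\varepsilon\le\Gamma$.

Let $z=\frac12(\lambda+\mu)$ and $E=\lambda^{1+\varepsilon}+\mu^{1+\varepsilon}-2z^{1+\varepsilon}\ge0$. For $u\in U$, convexity and (3.3) give

$$\sigma(\lambda^{1+\varepsilon})+\sigma(\mu^{1+\varepsilon})\ge2\sigma(z^{1+\varepsilon}+\tfrac12E)\ge2\sigma(z^{1+\varepsilon})+u^TE-2\kappa/N.$$

The components or eigenvalues of $u$ sum to at most $m$. Thus (3.4) yields

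$$u^T(\mu-2\lambda)\le\frac{10}{\varepsilon}u^TE+\frac1{8N}\le J(\lambda,\mu)+\frac{20\kappa}{\varepsilon N}+\frac1{8N}\le J(\lambda,\mu)+\gamma.$$

For a unit vector $v$, Assumptions A imply that $u=c''(x)[v,v]/L$ lies in $U$. Together with $\nabla^2f\succeq0$ this proves (3.6). □

**Remark.** Any $\sigma$ with the properties in Lemma 3.1 may be used, and the standard examples have simple ones. For the sum of the $r\le N$ largest components, take $\sigma(a)=\sum_i(a_i)_+$. For $\|c_+\|_p$ with $1<p<\infty$ and $N\le m$, take $\sigma(a)=N^{1/p}\sum_i(a_i)_+^{q}$, where $1/p+1/q=1$. Here (3.3) follows from
$$u^Td\le\|d\|_q\le N^{-1/q}+N^{1/p}\|d\|_q^q.$$
In these cases $\omega$ is a multiple of a sum of powers of the components or eigenvalues of $\lambda$. For general $h$, no claim is made that $\omega$ is cheap to compute.

## 4. Proximal subproblems

This section shows how one Hessian is used. Fix $t,\eta>0$, a point $y$ and a multiplier $\lambda\in\Lambda$. With $\omega$ from Proposition 3.1, define

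$$h_t(c)=\max_{\mu\in\Lambda}\{\mu^Tc-h^*(\mu)-\omega(\mu)/t\},$$

$$\mathcal L(x,\mu)=\ell(x,\mu)-\frac{\omega(\mu)}t+\frac{\|x-y\|^2}{2\eta},\qquad G(x)=\max_{\mu\in\Lambda}\mathcal L(x,\mu).$$

The function $G(x)=f(x)+h_t(c(x))+\|x-y\|^2/(2\eta)$ is strongly convex with modulus $1/\eta$. Let $\hat x$ be its minimizer, $\hat G=G(\hat x)$ and $D=\|\hat x-y\|$. By the chain rule there is a $\hat\lambda\in\partial h_t(c(\hat x))$ with $\nabla_x\mathcal L(\hat x,\hat\lambda)=0$. It maximizes $\mathcal L(\hat x,\cdot)$, so by (3.2)

$$\mathcal L(\hat x,\mu)\le\hat G-J(\hat\lambda,\mu)/t.\tag{4.1}$$

A pair $(x,\mu)$ is *acceptable* if

$$\operatorname{gap}(x,\mu):=G(x)-\mathcal L(x,\mu)+\frac\eta2\|\nabla_x\mathcal L(x,\mu)\|^2\le\frac{\|x-y\|^2}{4\eta}.\tag{4.2}$$

This test needs one first order evaluation. So does the linearized model

$$\Psi(\xi;v)=\max_{\mu\in\Lambda}\{\mathcal L(v,\mu)+(\xi-v)^T\nabla_x\mathcal L(v,\mu)\},$$

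which is an affine function of $\xi$ plus $h_t(c(v)+A(v)^T(\xi-v))$.

**Procedure $S(K)$, for $K\ge1$.** Put

$$B=4W(y,\lambda)+\frac{3K}\eta I,\qquad\theta=\frac1{7\sqrt K},\qquad P=1+\eta L.$$

Let $X$ be the closed ball about $y$ of radius $\min\{\sqrt{K/(tL)},\,K/(\eta M)\}$, and write $\|e\|_B^2=e^TBe$. Starting from $a=b=y$, repeat $\lceil\theta^{-1}\log(3136KP^3)\rceil$ times the step

$$\begin{aligned}v&=(a+\theta b)/(1+\theta),\qquad w=(1-\theta)b+\theta v,\\ b^+&=\operatorname*{argmin}_{\xi\in X}\ \Psi(\xi;v)+\tfrac12\theta\|\xi-w\|_B^2,\\ a^+&=(1-\theta)a+\theta b^+.\end{aligned}\tag{4.3}$$

With the final $b$, return the minimizer $x$ over $\mathbb R^n$ of

$$Q(\xi)=\Psi(\xi;b)+\tfrac12(L+1/\eta)\|\xi-b\|^2,\tag{4.4}$$

together with a corresponding multiplier $\mu\in\partial h_t(c(b)+A(b)^T(x-b))$.

Each subproblem is thus a convex model of the form (1.2), with outer function $h_t$ and a modified linear term.

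Let $\zeta$ be the least number not smaller than $\gamma$ for which

$$W(y,\hat\lambda)\preceq4W(y,\lambda)+L\zeta I,\qquad W(y,\lambda)\preceq4W(y,\hat\lambda)+L\zeta I,\tag{4.5}$$

and define

$$K^*=\max\{1,\ \eta L\zeta,\ tLD^2,\ \eta MD\}.$$

**Lemma 4.1.** *Let Assumptions A hold. If $K\ge K^*$, then $S(K)$ returns an acceptable pair.*

**Proof.** The ball $X$ contains $\hat x$ and all the points in (4.3). For $\xi\in X$ one has $\|W(\xi,\hat\lambda)-W(y,\hat\lambda)\|\le K/\eta$. Hence (4.5) gives

$$W(\xi,\hat\lambda)+\frac1\eta I\preceq B\preceq16W(\xi,\hat\lambda)+\frac{23K}\eta I.\tag{4.6}$$

The first step is to show that

$$\Psi(\hat x;v)\le\hat G-\tfrac12\theta^2\|\hat x-v\|_B^2\qquad\forall v\in X.\tag{4.7}$$

Let $e=\hat x-v$ and $q(\mu)=2\int_0^1(1-s)\,e^TW(v+se,\mu)e\,ds$. By Taylor's formula and (4.1), the term indexed by $\mu$ in $\Psi(\hat x;v)$ is at most

$$\hat G-\Big[\frac{J(\hat\lambda,\mu)}t+\frac{q(\mu)}2+\frac{\|e\|^2}{2\eta}\Big].\tag{4.8}$$

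Since $L\gamma\le K/\eta$ and $L\|e\|^2\le4K/t$, (3.6) gives

$$q(\hat\lambda)\le2q(\mu)+K\|e\|^2/\eta+4KJ(\hat\lambda,\mu)/t.$$

Combining this with (4.6),

$$\|e\|_B^2\le32q(\mu)+39K\|e\|^2/\eta+64KJ(\hat\lambda,\mu)/t.$$

The right side is at most $78K$ times the bracket in (4.8). As $\frac12\theta^2=1/(98K)$, (4.7) follows.

Next let $\varphi=\mathcal L(\cdot,\hat\lambda)-\hat G$. This function is convex and nonnegative, and it vanishes at $\hat x$. Its Hessian is at most $B$ on $X$, and its linearization at $v$ is at most $\Psi(\cdot;v)-\hat G$. In (4.3) one has $a^+-v=\theta(b^+-w)$. Therefore

$$\begin{aligned}\varphi(a^+)&\le(1-\theta)\varphi(a)+\theta\big[\Psi(b^+;v)-\hat G+\tfrac12\theta\|b^+-w\|_B^2\big]\\&\le(1-\theta)\varphi(a)+\theta\big[\Psi(\hat x;v)-\hat G+\tfrac12\theta\|\hat x-w\|_B^2-\tfrac12\theta\|\hat x-b^+\|_B^2\big].\end{aligned}$$

Insert (4.7) and the inequality $\|\hat x-w\|_B^2\le(1-\theta)\|\hat x-b\|_B^2+\theta\|\hat x-v\|_B^2$. The result is that each step multiplies

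$$\varphi(a)+\tfrac12\theta^2\|b-\hat x\|_B^2$$

by at most $1-\theta$. Initially this quantity is at most $\|y-\hat x\|_B^2$. The condition number of $B$ is at most $2P$, so after $j$ steps
$$\|b-\hat x\|^2\le196KP\exp(-\theta j)D^2.$$
Thus the final $b$ satisfies $\|b-\hat x\|\le D/(4P)$.

Finally, $G(\xi)\le Q(\xi)\le G(\xi)+\frac12L\|\xi-b\|^2$. Strong convexity of $Q$ gives

$$\hat G+\tfrac12(L+1/\eta)\|x-\hat x\|^2\le Q(\hat x)\le\hat G+\tfrac12L\|b-\hat x\|^2.$$

Hence $\|x-\hat x\|\le D/(4P)$, so that $\|x-b\|\le D/(2P)$ and $\|x-y\|\ge3D/4$. The optimality condition for (4.4) reads

$$\nabla_x\mathcal L(x,\mu)=\nabla_x\ell(x,\mu)-\nabla_x\ell(b,\mu)-L(x-b).$$

This vector has norm at most $L\|x-b\|$, because $0\preceq W\preceq LI$. Also $G(x)\le Q(x)\le\mathcal L(x,\mu)+\frac12L\|x-b\|^2$. Consequently

$$\eta\operatorname{gap}(x,\mu)\le\tfrac12P^2\|x-b\|^2\le D^2/8\le\tfrac14\|x-y\|^2.\qquad\square$$

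The next lemma shows that a subproblem can be expensive only if the point or the multiplier moves substantially.

**Lemma 4.2.** *Let Assumptions A hold, let $(x,\mu)$ be any acceptable pair, and put*
$$\Delta=J(\lambda,\mu)+t\|x-y\|^2/(4\eta).$$
*Then*

$$D^2\le12\eta\Delta/t,\qquad K^*\le1+\eta L(3\gamma+12\Delta)+\eta MD.\tag{4.9}$$

**Proof.** Strong convexity of $\mathcal L(\cdot,\mu)$ and of $G$, together with (4.1), gives

$$\operatorname{gap}(x,\mu)\ge G(x)-\mathcal L(\hat x,\mu)\ge\frac{\|x-\hat x\|^2}{2\eta}+\frac{J(\hat\lambda,\mu)}t.$$

By (4.2), $\|x-\hat x\|^2\le\frac12\|x-y\|^2$, so $D^2\le3\|x-y\|^2\le12\eta\Delta/t$. The same inequality gives $J(\lambda,\mu)+J(\mu,\hat\lambda)\le\Delta$. Applying (3.6) twice, through $\mu$, shows that $\zeta\le3\gamma+2\Delta$. The bound on $K^*$ follows. □

## 5. A Newton like method

Let $1\le N\le T$ be integers. Put $s=T/N$, $\tau=R^2/(2\Gamma)$ and

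$$\eta_k=s^2\min\Big\{\frac{k}{L\Gamma},\ \frac{k^{3/2}}{MR}\Big\}.\tag{5.1}$$

Start with $\alpha_0=0$, $z^{(0)}=x^{(0)}$ and a minimizer $\lambda^{(0)}$ of $\omega$. For $k=1,\dots,N$ carry out the following steps.

1. Find $a_k>0$ with $a_k^2=\eta_k(\alpha_{k-1}+a_k)$. Set $\alpha_k=\alpha_{k-1}+a_k$, $t_k=\alpha_k/\tau$ and
$$y^{(k)}=(\alpha_{k-1}x^{(k-1)}+a_kz^{(k-1)})/\alpha_k.$$
2. Evaluate $W(y^{(k)},\lambda^{(k-1)})$.
3. With $(t,\eta,y,\lambda)=(t_k,\eta_k,y^{(k)},\lambda^{(k-1)})$, run $S(K)$ for $K=1,4,16,\dots$ until an acceptable pair $(x^{(k)},\mu^{(k)})$ is returned.
4. Set $z^{(k)}=z^{(k-1)}-a_k\nabla_x\ell(x^{(k)},\mu^{(k)})$ and choose any $\lambda^{(k)}\in\partial h_{t_k}(c(x^{(k)}))$.

**Theorem 5.1.** *Let $h$ be as in Section 2, in either the vector or the matrix case, and let Assumptions A hold. The method uses $N$ Hessian evaluations and at most $CT\log(2T)$ first order evaluations, where $C$ is an absolute constant. Its final point satisfies*

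$$F(x^{(N)})-F^*\le\frac{16R^2}{T^2}\max\Big\{\frac{21\,\kappa_h(N)\log(8mN)}{N}\,L,\ \ \frac{MR}{N^{3/2}}\Big\}.\tag{5.2}$$

**Proof.** Step 3 terminates by Lemma 4.1. Define

$$\Phi_k=\max_{\lambda\in\Lambda}\big\{\alpha_k(\ell(x^{(k)},\lambda)-F^*)+\tau(\Gamma-\omega(\lambda))\big\}+\tfrac12\|z^{(k)}-x^*\|^2,$$

where the term containing $\alpha_0$ is omitted. The maximum is attained at $\lambda^{(k)}$. Since $0\le\omega\le\Gamma$,

$$\Phi_0\le R^2,\qquad\Phi_k\ge\alpha_k(F(x^{(k)})-F^*)\ge0.\tag{5.3}$$

Consider iteration $k$. Write $x,y,\mu$ for $x^{(k)},y^{(k)},\mu^{(k)}$, and let $g=\nabla_x\ell(x,\mu)$. Compare the maxima in $\Phi_k$ and $\Phi_{k-1}$ with the values at $\mu$. The first exceeds its value at $\mu$ by $\alpha_k(G(x)-\mathcal L(x,\mu))$. By (3.2), the second exceeds its value at $\mu$ by at least $\tau J(\lambda^{(k-1)},\mu)$.

Convexity of $\ell(\cdot,\mu)$ and $\ell(x^*,\mu)\le F^*$ give

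$$\alpha_k(\ell(x,\mu)-F^*)-\alpha_{k-1}(\ell(x^{(k-1)},\mu)-F^*)\le g^T(\alpha_kx-\alpha_{k-1}x^{(k-1)}-a_kx^*).$$

The last term of $\Phi$ changes by $a_kg^T(x^*-z^{(k-1)})+\frac12a_k^2\|g\|^2$. The sum of this change and the right side above is

$$\alpha_k\Big[g^T(x-y)+\frac{\eta_k}2\|g\|^2\Big]=\alpha_k\Big[\frac{\eta_k}2\|\nabla_x\mathcal L(x,\mu)\|^2-\frac{\|x-y\|^2}{2\eta_k}\Big].$$

Let $\Delta_k$, $D_k$ and $K_k^*$ be the quantities of Section 4 for this iteration. By (4.2),

$$\Phi_k-\Phi_{k-1}\le-\tau J(\lambda^{(k-1)},\mu)+\alpha_k\Big[\operatorname{gap}(x,\mu)-\frac{\|x-y\|^2}{2\eta_k}\Big]\le-\tau\Delta_k.$$

Together with (5.3) this yields

$$F(x^{(N)})-F^*\le R^2/\alpha_N,\qquad\sum_{k=1}^N\Delta_k\le R^2/\tau=2\Gamma.\tag{5.4}$$

Now $\sqrt{\alpha_k}-\sqrt{\alpha_{k-1}}\ge\frac12\sqrt{\eta_k}$, and $\eta_j\ge(j/k)^2\eta_k$ for $j\le k$. Hence $\alpha_k\ge\eta_kk^2/16$, and (5.2) follows from (5.1) and (5.4).

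It remains to count the first order evaluations. By (4.9), $D_k^2\le192\tau\Delta_k/k^2$. The Cauchy–Schwarz inequality and (5.4) then give

$$\sum_k\eta_kMD_k\le\frac{14s^2}R\sum_k\sqrt{k\tau\Delta_k}\le14s^2N.$$

Since $\eta_kL\le s^2N/\Gamma$ and $\gamma=\Gamma/N$,

$$\sum_k\eta_kL(3\gamma+12\Delta_k)\le27s^2N.$$

Thus $\sum_kK_k^*\le42s^2N$, and so $\sum_k\sqrt{K_k^*}\le7T$.

Every value of $K$ tried in iteration $k$ satisfies $K\le4K_k^*\le168T^2$. Also $P\le2T^2$. Therefore $S(K)$ and its test use $O(\sqrt K\log2T)$ evaluations. Summing the geometric progression in $K$, and then summing over $k$, completes the proof. □

**Remarks.** (i) Neither $n$ nor any property of $A(x)$ enters the bounds. The minimizer and its multipliers need not be unique.

(ii) Definition (1.4) gives $\kappa_h(NN')\le\kappa_h(N)\kappa_h(N')$. Hence one inequality $\kappa_h(N_0)\le N_0^{\vartheta}$, with $N_0\ge2$ and $\vartheta<1$, implies $\kappa_h(N)\le(N_0N)^\vartheta$ for all $N$. Any saving over the trivial bound $\kappa_h(N_0)\le N_0$ thus becomes a power of $N$.

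(iii) When $N=T$, the second term in (5.2) has order $MR^3/T^{7/2}$. For a single smooth convex function, deterministic second order methods need at least a constant times $\min\{(LR^2/\epsilon)^{1/2},(MR^3/\epsilon)^{2/7}\}$ evaluations to reach error $\epsilon$ [2, Theorem 2]. The exponent $7/2$ therefore cannot be improved. No optimality is claimed for this term when $N<T$.

## 6. Lower bounds

For quadratic $f$ and $c$, one first order evaluation and $m+1$ Hessian evaluations determine the problem. A lower bound must therefore involve many components. For $h$ in the vector case, define $h^{[d]}$ on $\mathbb R^{md}$ by

$$h^{[d]}(c)=h\Big(\max_{k\le d}c_{1k},\ \dots,\ \max_{k\le d}c_{mk}\Big).$$

Taking these maxima commutes with $\vee$, so $\kappa_{h^{[d]}}=\kappa_h$.

In this section $1\le N\le T$. An *$(N,T)$-method* is a deterministic method that makes at most $N$ Hessian evaluations and $T$ first order evaluations, in any order, and then returns a point $x^{\rm out}$. Its multipliers need not lie in $\Lambda$.

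The construction divides a quadratic chain into $4N$ segments and conceals each segment among many similar components. The first lemma makes this concealment possible.

**Lemma 6.1.** *Given at most $N$ vectors in $\mathbb R^Q$, there are a coordinate vector $e_k$ and a vector $w$, orthogonal to all the given vectors, with $\|w-e_k\|_\infty\le N/Q$.*

**Proof.** By Auerbach's lemma [10, Vol. I, Section 1.c] and the Hahn–Banach theorem, the span of the given vectors has a basis $b^1,\dots,b^r$, $r\le N$, with the following properties. Each $\|b^i\|_1=1$, and there are vectors $v^i$ with $\|v^i\|_\infty=1$ and $(v^i)^Tb^j=\delta_{ij}$. Some index $k$ satisfies $\sum_i|b^i_k|\le N/Q$. Take $w=e_k-\sum_ib_k^iv^i$. □

**Lemma 6.2.** *Let $h$ be in the vector case, $S=4N$ and $0<\rho\le1$. Suppose that vectors $u^{jk}\in U$, for $j\le S$ and $k\le Q$, have the following properties.*

(a) *Their sum $\bar u$ satisfies $N|\bar u|_h/Q\le\rho/(4096T^2)$.*

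(b) *For each $\bar\psi>0$ there is a vector $c^0$ such that, for every choice of indices $k(1),\dots,k(S)$, the function $H(\psi)=h(c^0+\sum_j\psi_ju^{j,k(j)})$ satisfies*

$$H(\psi)\ge H(\bar\psi,\dots,\bar\psi)+\rho\sum_j(\psi_j-\bar\psi)\qquad\forall\psi\in\mathbb R_+^S.$$

*Then for every $n\ge10T$ and every $(N,T)$-method there are quadratic $f$ and $c$, satisfying Assumptions A with $M=0$, for which*

$$F(x^{\rm out})-F^*\ge\frac{\rho LR^2}{5120\,T^2}.$$

**Proof.** Take $x^{(0)}=0$. Let $l=\lceil T/N\rceil$ and $q=Sl$, so that $4T\le q\le8T$. Put

$$\beta=\frac L5,\qquad\delta=\frac{R}{\sqrt{2q^3}},\qquad\nu=\frac{\beta\rho}{8q^2},\qquad\epsilon=\frac NQ,\qquad\bar\psi=\tfrac12\beta l\delta^2.$$

Condition (a) gives $8\beta\epsilon|\bar u|_h\le\nu$.

*The problem.* Let $z_1,\dots,z_q$ be orthonormal vectors, to be chosen later, and let $z_{q+1}=0$. Call $\xi_i(x)=(z_i-z_{i+1})^Tx$ the $i$th *link*. Divide the links into $S$ consecutive segments of length $l$, and let $\psi_j(x)$ be $\frac12\beta$ times the sum of the squared links in segment $j$. Then $\sum_j\nabla^2\psi_j\preceq4\beta I$.

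For vectors $w^j\in\mathbb R^Q$ with $\|w^j-e_{k(j)}\|_\infty\le\epsilon$, also chosen later, define

$$f(x)=\tfrac12\nu\|x\|^2-\beta\rho\delta\,z_1^Tx,\qquad c(x)=c^0+\sum_{j,k}\big(w_k^j\psi_j(x)+2\beta\epsilon\|x\|^2\big)u^{jk}.$$

One can write

$$c(x)=c^0+\sum_j\psi_j(x)u^{j,k(j)}+\sum_{j,k}r_{jk}(x)u^{jk},\tag{6.1}$$

where each $r_{jk}$ is a quadratic form with $0\preceq\nabla^2r_{jk}\preceq8\beta\epsilon I$. Hence the components of $c$ are convex, and $W(x,\lambda)\preceq(4\beta+2\nu)I\preceq LI$ for $\lambda\in\Lambda$.

Put $F_0=H(\bar\psi,\dots,\bar\psi)-\beta\rho q\delta^2$. Since $\sum_i\xi_i(x)=z_1^Tx$, (6.1), (2.2) and (b) give

$$F(x)\ge F_0+\tfrac12\nu\|x\|^2+\tfrac12\beta\rho\sum_{i=1}^q(\xi_i(x)-\delta)^2.\tag{6.2}$$

At $\bar x=\delta\sum_i(q+1-i)z_i$ every link equals $\delta$, and $\|\bar x\|^2\le R^2/2$. By (6.1) and (2.2),

$$F(\bar x)\le F_0+\nu\|\bar x\|^2\le F_0+\tfrac12\nu R^2.\tag{6.3}$$

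It follows from (6.2) and (6.3) that $F$ has a minimizer of norm at most $R$. They also show that, if the last $q/2$ links vanish at $x$, then

$$F(x)-F^*\ge\tfrac14\beta\rho q\delta^2-\tfrac12\nu R^2=\frac{\beta\rho R^2}{16q^2}\ge\frac{\rho LR^2}{5120\,T^2}.\tag{6.4}$$

*The choices.* Choose $z_1$ at the outset. The links are then fixed in order while the method runs. To *fix link $i$* means the following.

- If $i<q$, choose a unit vector $z_{i+1}$ orthogonal to $z_1,\dots,z_i$ and to all points submitted so far for first order evaluation.
- If link $i$ begins segment $j$, use Lemma 6.1 to choose $k(j)$ and $w^j$ so that $\sum_kw_k^j\lambda^Tu^{jk}=0$ for all multipliers $\lambda$ submitted so far.

When a point $x$ is submitted, fix one more link before replying. All links still unfixed will vanish at $x$, whatever choices follow. They contribute nothing to the values or first derivatives, so the reply is determined.

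When a multiplier $\lambda$ is submitted, fix the remaining links of any segment already begun. There are at most $l-1$ of these. Segments not yet begun will contribute nothing to $W(\cdot,\lambda)$, by the choice of their vectors $w^j$. Again the reply is determined.

Treat $x^{\rm out}$ as one more submitted point. At that stage the number of fixed links is at most
$$T+1+N(l-1)\le2T\le q/2.$$
Now fix the rest. All these choices are possible because $n\ge q+T+1$. The resulting problem agrees with every reply, and (6.4) applies at $x^{\rm out}$. □

**Theorem 6.1.** *Let $h:\mathbb R^m\to\mathbb R$ be any nonconstant nondecreasing Lipschitz convex function. Let $d\ge10^5N^3T^2$ and $n\ge10T$. For every $(N,T)$-method there is a problem with outer function $h^{[d]}$ and quadratic $f$ and $c$, satisfying Assumptions A, for which*

$$F(x^{\rm out})-F^*\ge10^{-5}\,\frac{\kappa_h(N)}N\,\frac{LR^2}{T^2}.\tag{6.5}$$

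**Proof.** Write $\kappa=\kappa_h(N)$ and take vectors attaining (1.4). For each coordinate, keep one largest entry and set the others to zero. This gives $v^1,\dots,v^N\in U$ with disjoint supports and $|\sum_av^a|_h=\kappa$.

Choose $\bar\lambda$ in the relative interior of $\Lambda$ so that the numbers $g_a=\bar\lambda^Tv^a$ sum to at least $5\kappa/6$. Since $h^*$ has a subgradient at $\bar\lambda$, there is a $\bar c$ with $\bar\lambda\in\partial h(\bar c)$.

Let $\rho=\kappa/(6N)$. Then $\sum_a\lfloor g_a/\rho\rfloor\ge4N=S$. The indices $j=1,\dots,S$ can therefore be divided into classes of sizes $n_a\le g_a/\rho$. For $j$ in class $a$, put $u^j=(\rho n_a/g_a)v^a\le v^a$.

Let $Q=24576N^2T^2$, so that $SQ\le d$. Label $SQ$ of the copies of each argument $i$ by pairs $(j,k)$. Let $u^{jk}$ have entries $u_i^j$ in the positions $(i;j,k)$ and zeros elsewhere. Then $|u^{jk}|_{h^{[d]}}\le1$ and $|\bar u|_{h^{[d]}}\le\kappa$, so condition (a) holds for $h^{[d]}$.

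For (b), give $c^0$ the entry $\bar c_i-\bar\psi u_i^j$ in position $(i;j,k)$, and the entry $\bar c_i$ in any unlabelled copy. If every $\psi_j=\bar\psi$, the largest copy of argument $i$ equals $\bar c_i$. For general $\psi\ge0$ it is at least $\bar c_i+(\psi_j-\bar\psi)u_i^j$ for each $j$.

If $i$ lies in the support of $v^a$ and $n_a>0$, average these bounds over class $a$. For all other $i$ the bound is $\bar c_i$. Monotonicity and the subgradient inequality give

$$H(\psi)\ge h(\bar c)+\sum_{a:\,n_a>0}\ \sum_{j\in\text{class }a}\frac{\bar\lambda^Tu^j}{n_a}(\psi_j-\bar\psi)=h(\bar c)+\rho\sum_j(\psi_j-\bar\psi).$$

Lemma 6.2 now yields (6.5). □

For the usual outer functions it is enough to increase $m$.

**Theorem 6.2.** *Fix $p\in(1,\infty]$ or an integer $r\ge1$. Let $h(c)$ be $\|c_+\|_p$, or the sum of the $r$ largest components of $c$, or the corresponding function of the eigenvalues of a matrix $c$. If $n\ge10T$ and $m$ exceeds a polynomial in $T$, depending only on $p$ or $r$, then the conclusion of Theorem 6.1 holds with $h$ itself as the outer function.*

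**Proof.** In the vector case let $m\ge SQ$. Take the $u^{jk}$ to be distinct coordinate vectors, and let $c^0=0$. Then $H$ is convex, positively homogeneous and permutation invariant. Averaging over permutations proves (b), with $\rho=H(1,\dots,1)/S$.

In the two cases $\rho$ equals $S^{1/p}/S$ and $\min\{S,r\}/S$, while $\kappa_h(N)$ equals $N^{1/p}$ and $\min\{N,r\}$. Thus $\rho\ge\kappa_h(N)/(4N)$. Moreover $|\bar u|_h$ equals $(SQ)^{1/p}$ in the first case and is at most $r$ in the second. As $p>1$, condition (a) holds with $Q$ polynomial in $T$, and Lemma 6.2 applies.

In the matrix case, place the same components on the diagonal. Then $W(x,\lambda)$ depends only on the diagonal of $\lambda$. If $\lambda\in\Lambda$, this diagonal is a convex combination of permutations of $\operatorname{eig}\lambda$, and so lies in the multiplier set of the vector problem. The vector result therefore applies. □

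**Corollary 6.1.** *Suppose that $MR\le L\kappa_h(N)\sqrt N$. Consider the problems of Theorem 6.1 or 6.2, with the size conditions imposed for the evaluation counts of Theorem 5.1 and with $d$ polynomial in $T$. No deterministic method with those evaluation counts has a worst case error smaller than the right side of (5.2) by more than a factor $O(\log(2mT)\log^2(2T))$.*

**Proof.** The first term in (5.2) is the larger one. Compare it with (6.5), with $T$ replaced by $\lceil CT\log(2T)\rceil$, and use $\kappa_{h^{[d]}}=\kappa_h$. □

## 7. Constrained problems

The results apply through exact penalty functions to the convex program

$$\text{minimize }f(x)\quad\text{subject to }c(x)\le0,\tag{7.1}$$

where the constraint may be a matrix inequality. Let $|\cdot|$ be an absolute norm, or a unitarily invariant norm in the matrix case. Suppose that a solution $x^*$ has a Lagrange multiplier whose dual norm is at most $\nu>0$, and take $h(c)=2\nu|c_+|$. Then

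$$f(x)\ge f(x^*)-\nu|c(x)_+|,\qquad F(x)\ge f(x^*)+\nu|c(x)_+|.$$

Thus $x^*$ minimizes $F$. Moreover, $F(x)-F^*\le\epsilon$ implies

$$|f(x)-f(x^*)|\le\epsilon,\qquad\nu|c(x)_+|\le\epsilon.$$

Under Assumptions A, Theorem 5.1 therefore bounds both the error in the objective and the constraint violation. It requires no constraint qualification beyond the existence of a multiplier.

For example, take the Euclidean or Frobenius norm and keep $L$, $M$ and $R$ fixed. Accuracy $\epsilon$ is then reached with $O(\epsilon^{-2/5})$ evaluations, up to logarithms in $m$ and $1/\epsilon$. The corresponding order for first derivatives alone is $\epsilon^{-1/2}$.

Three questions remain open here: whether the logarithmic factors can be removed, whether Theorem 6.1 extends to randomized methods, and what replaces $\kappa_h$ when $h$ is not monotone.
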